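\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cV{\mathcal{V}}
\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The largest gain from rebalancing]{The largest gain from rebalancing a hedge\\ in a price corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
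A trader in a Black--Scholes market hedges a claim until the stock leaves a bounded interval, and minimises the risk-neutral variance of the discounted hedging error. We ask by what factor optimally chosen trades can improve on the best static hedge. For claims whose Delta is a bounded function of the stock price, the supremum of this factor over claims, intervals and initial prices is exactly $1+2/\alpha$ for one trade. Here $\alpha\in(0,1]$ is an explicit function of $r/\sigma^2$, and the supremum is $3$ at zero interest rate. For $n$ trades the supremum lies between $n/(8\alpha)$ and $120n/\alpha$. For the perpetual American put studied by Cai, De Angelis and Palczewski, we determine the factor up to absolute constants, for every $n$ and all parameters. We also show that Delta hedging this put needs of the order of $\log\log b$ trades to keep the variance bounded as the upper end $b$ of the interval grows, whereas the best static hedge needs none.
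\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how much of the variance of a static hedge can be removed by a limited number of trades. The setting is that of Cai, De Angelis and Palczewski \cite{CDP}, where the seller of a perpetual American put may rebalance once before the stock leaves an interval $(a,b)$. Write $\cV_n$ for the least variance of the discounted hedging error that can be reached with $n$ trades. In the tables of \cite{CDP} the \emph{gain} $\cV_0/\cV_1$ lies between $1.15$ and $2$, and the best static hedge beats two Delta hedges that are allowed to rebalance. We show how far these figures can be pushed by changing the parameters, the claim or the number of trades.

Our first two results cover every claim whose Delta is a bounded function of the stock price. They involve a constant $\alpha\in(0,1]$, given in \eqref{eq:alpha}, which depends only on $d=2r/\sigma^2$. Taking suprema over all such claims, all intervals and all initial prices, we prove
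\[
\sup\frac{\cV_0}{\cV_1}=1+\frac2\alpha,
\qquad\qquad
\frac{n+6}{8\alpha}\le\sup\frac{\cV_0}{\cV_n}\le\frac{120\,n}{\alpha}\quad(n\ge1)
\]
(Theorems \ref{thm:one} and \ref{thm:many}). At zero interest rate $\alpha=1$, so one trade always leaves at least a third of the static variance. In that case the upper bounds hold for any continuous martingale price that leaves the interval (Remark \ref{rem:free}).

The claims that we use to show sharpness are not puts. For the perpetual put itself, with $r>0$ and initial price $x$, we prove that
\[
\frac{\cV_0}{\cV_n}\asymp 1+\frac{n}{\Lambda},\qquad \Lambda=1+\min\{\log(x/a),\,d^{-2}\},
\]
with absolute implied constants (Theorem \ref{thm:put}). The gain from the single trade of \cite{CDP} is therefore bounded over all parameters, and we place its supremum between $3.55$ and $36$. We do not find this supremum exactly, nor the best constant in Theorem \ref{thm:many} for $n\ge2$.

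The advantage over Delta hedging, by contrast, is unbounded. As $b\to\infty$ the best static hedge of the put has bounded variance. A Delta hedge with $n$ optimally timed trades has a variance that grows like a power of $b$, and we compute the exponent (Theorem \ref{thm:delta}). None of our results needs Assumption 1 of \cite{CDP}, which limits the number of zeros of an auxiliary function.

Hedging with a prescribed number of freely timed trades was formulated as a multiple stopping problem by Martini and Patry \cite{MP} and by Trabelsi and Trad \cite{TT}. The lower bounds closest to ours are those of Geiss and Geiss \cite{GG} and Fukasawa \cite{Fuk}. The former show, for European options, that random trading times do not improve on the order $1/n$ of the variance. The latter finds the sharp asymptotic constant under a constraint on the expected number of trades, and Gobet and Landon \cite{GL} give an almost sure counterpart. For one particular signal, a Brownian motion on a fixed time interval, Rabi, Moustakides and Baras \cite{RMB} compute the least tracking error for each number of samples. In all these works the claim is fixed in advance. Here it may be tailored to the trading budget, and the error is compared with that of the best static hedge. We know of no earlier bound of this kind.

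Our proofs look at the law of the stock holding given the stock price, under the occupation measure of the price. For one trade we bound the maximal correlation, in the sense of R\'enyi \cite{Ren}, between holding and price. For $n$ trades we bound the speed at which this conditional law moves with the price, by an estimate in the spirit of the Gagliardo--Nirenberg inequality \cite{Nir}.

Section \ref{sec:setup} states the problem and rewrites it in terms of occupation densities. Sections \ref{sec:one} and \ref{sec:many} treat one trade and $n$ trades for general claims. Section \ref{sec:put} is devoted to the perpetual put and Section \ref{sec:delta} to Delta hedging.

\section{Problem formulation and background material}\label{sec:setup}

Let $W$ be a Brownian motion under the risk-neutral measure $\P$, with augmented filtration $(\cF_t)$. The stock price solves
\[
\ud S_t=rS_t\,\ud t+\sigma S_t\,\ud W_t,\qquad S_0=x,
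\]
with $r\ge0$ and $\sigma>0$. We fix $0<a<x<b<\infty$ and let $\tau_\cI$ be the exit time of $S$ from $\cI=(a,b)$.

\begin{definition}[Strategy with $n$ trades]
For $n\ge0$, the class $\cA_n$ consists of the processes $\theta=\sum_{k=0}^nh_k1_{(\tau_k,\tau_{k+1}]}$, where $0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=\tau_\cI$ are stopping times and $h_k$ is square integrable and $\cF_{\tau_k}$-measurable.
\end{definition}

A \emph{target} is a bounded Borel function $f:\cI\to\R$ that is not a.e.\ constant. If a claim with Delta $f(S_t)$ is hedged with $\theta$, then by It\^o's isometry the discounted hedging error at $\tau_\cI$ has variance
\[
\cJ(\theta)=\E\Big[\int_0^{\tau_\cI}e^{-2rt}\big(\theta_t-f(S_t)\big)^2\sigma^2S_t^2\,\ud t\Big].
\]
We set $\cV_n=\inf_{\theta\in\cA_n}\cJ(\theta)$. Truncating the holdings to $[\inf f,\sup f]$ does not increase $\cJ$, so we always take them to be bounded.

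Every smooth target $f=F'$ is the Delta of a contract: the one that pays $F(S_{\tau_\cI})$ at the exit time and a coupon at rate $(r-\mathcal L)F(S_t)$ before it, where $\mathcal L$ is the generator of $S$. Put $d=2r/\sigma^2$. The perpetual put with strike $K$ and price function $P$ corresponds to
\begin{equation}\label{eq:put}
r>0,\qquad a\ge\hat a:=\frac{Kd}{1+d},\qquad f(s)=P'(s)=-(\hat a/s)^{1+d}.
\end{equation}
In this case $\cV_0$ and $\cV_1$ are the quantities called $M(x)$ and $\cV(x)$ in \cite{CDP}.

Let $q_2\le0$ and $q_1\in[1,2)$ be the roots of $q^2+(d-1)q-2d=0$, and define
\begin{equation}\label{eq:alpha}
\gamma=q_1-q_2=\sqrt{d^2+6d+1},\qquad
\alpha=\frac{2-q_1}{\gamma},\qquad
\beta=\alpha+(1-\alpha)(a/b)^\gamma .
\end{equation}
Then $0<\alpha\le\beta\le1$, and $\alpha=1$ when $r=0$.

We remove the discounting by a change of measure and scale that is standard in optimal stopping (see, e.g., \cite{DK}). The processes $e^{-2rt}S_t^{q_i}$, stopped at $\tau_\cI$, are bounded martingales. Hence
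\[
Y_t=\frac{S_{t\wedge\tau_\cI}^\gamma-a^\gamma}{b^\gamma-a^\gamma}
\]
is a martingale under the measure $\ud\Q=e^{-2r\tau_\cI}(S_{\tau_\cI}/x)^{q_2}\ud\P$. It starts from a point $y\in(0,1)$ and ends in $\{0,1\}$. From now on we regard $f$ as a function of $Y$. For $u<v$ and $s\in[u,v]$ we write
\[
G_{u,v}(s,z)=\frac{(s\wedge z-u)^+(v-s\vee z)^+}{v-u},\qquad G=G_{0,1}.
\]
Given $\theta\in\cA_n$, put $y_k=Y_{\tau_k}$. Using a regular conditional law of $y_{k+1}$, define
\[
T_k(z)=\E^\Q\big[(y_{k+1}-z)^+\,\big|\,\cF_{\tau_k}\big]-(y_k-z)^+\ge0 .
\]
If $\tau_{k+1}$ is the first exit time of $Y$ from $(u,v)$ after $\tau_k$, then $T_k=G_{u,v}(y_k,\cdot)$.

\begin{lemma}\label{lem:occ}
There is a positive function $m$ on $(0,1)$, independent of $f$ and $\theta$, such that
\begin{equation}\label{eq:occ}
\cJ(\theta)=\sum_{k=0}^n\E^\Q\int_0^1\big(h_k-f(z)\big)^2T_k(z)m(z)\,\ud z,
\qquad
\sum_{k=0}^n\E^\Q T_k(z)=G(y,z).
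\end{equation}
It is proportional to $(z+A)^{\alpha-1}$, where $A=a^\gamma/(b^\gamma-a^\gamma)$. In particular,
\begin{equation}\label{eq:H}
m(z)\text{ is non-increasing and }z^{1-\beta}m(z)\text{ is non-decreasing}.
\end{equation}
\end{lemma}

\begin{proof}
The change of measure gives
\[
\cJ(\theta)=x^{q_2}\,\E^\Q\int_0^{\tau_\cI}(\theta_t-f(Y_t))^2S_t^{2-q_2}\sigma^2\ud t.
\]
Now $\ud\langle Y\rangle_t$ is proportional to $S_t^{2\gamma}\ud t$, and $2-q_2-2\gamma=\gamma(\alpha-1)$. Thus
\[
\cJ(\theta)=\tfrac12\E^\Q\int_0^{\tau_\cI}(\theta_t-f(Y_t))^2m(Y_t)\,\ud\langle Y\rangle_t
\]
with $m$ as stated. By Tanaka's formula, $2T_k(z)$ is the conditional mean of the local time of $Y$ at $z$ over $(\tau_k,\tau_{k+1}]$. The occupation times formula \cite[Chapter VI]{RY} yields the first identity in \eqref{eq:occ}, and the second is a telescoping sum. Finally, $0\le-zm'(z)/m(z)\le(1-\alpha)/(1+A)=1-\beta$.
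\end{proof}

We set $\mu(\ud z)=G(y,z)m(z)\ud z$ and $|g|_\mu=\min_{h\in\R}\|g-h\|_{L^2(\mu)}$, so that $\cV_0=|f|_\mu^2$.

In examples it is easier to use the coordinate $\zeta=S^\gamma$, which is affine in $Y$. Then \eqref{eq:occ} holds with $G_{a^\gamma,b^\gamma}(x^\gamma,\zeta)$ in place of $G(y,z)$ and $\zeta^{\alpha-1}$ in place of $m$, up to a constant factor. This factor cancels in ratios of variances, and we omit it.

We will often use Chebyshev's association inequality in the following form. If a probability density on an interval is multiplied by a non-decreasing weight and renormalised, then the mean of a non-decreasing function does not decrease. We call this \emph{reweighting}.

\section{The gain from a single trade}\label{sec:one}

Suppose first that the trade is made when $Y$ leaves $(u,v)$, where $0\le u<y<v\le1$. At any moment the trader has not yet traded, has traded at $u$, or has traded at $v$. The shares of these three states in the occupation density at level $z$ are
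\[
\pi_0(z)=\frac{G_{u,v}(y,z)}{G(y,z)},\qquad
\pi_-(z)=\frac{v-y}{v-u}\,\frac{G(u,z)}{G(y,z)},\qquad
\pi_+(z)=\frac{y-u}{v-u}\,\frac{G(v,z)}{G(y,z)}.
\]
They add up to one by \eqref{eq:occ}. Moreover, $\pi_+$ is non-decreasing and $\pi_-$ is non-increasing. The next lemma says that any two states must overlap. We write $\langle g\rangle$ for the mean of $g$ under the normalised measure $\mu$.

\begin{lemma}\label{lem:overlap}
Let $c=\beta/(\beta+2)$. Then $\langle\pi_i\pi_j\rangle\ge c\langle\pi_i\rangle\langle\pi_j\rangle$ whenever $i\ne j$.
\end{lemma}

\begin{proof}
We may assume that neither $\pi_i$ nor $\pi_j$ vanishes identically.

\smallskip
(\emph{Pairs containing $\pi_+$}). Put $C=\frac{y-u}{v-u}\cdot\frac{1-v}{y(1-y)}$. If $m$ were constant, we would have $\langle\pi_+\rangle=Cv$. Since $m$ is non-increasing, reweighting gives $\langle\pi_+\rangle\le Cv$. The bound $G(y,z)\le y(1-y)$ and the monotonicity of $\pi_+$ give $\pi_+(z)\ge C(z\wedge v)$. So it suffices to show that $z\wedge v$ has mean at least $cv$ under the normalised measure $\pi_i\mu$, for $i\in\{0,-\}$.

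By \eqref{eq:H}, the density of $\pi_0\mu$ on $(0,v)$ is $(v-z)z^{\beta-1}$ times a non-decreasing function. The Beta$(\beta,2)$ law has mean $c$, so reweighting proves the claim for $i=0$. Likewise, the density of $\pi_-\mu$ is $(1-z)z^{\beta-1}$ times a non-decreasing function. As $z\wedge v\ge vz$, the claim follows for $i=-$ too.

\smallskip
(\emph{The pair $\pi_0,\pi_-$}). Here $u>0$. We must show that $\pi_-/\langle\pi_-\rangle$ has mean at least $c$ under the normalised measure $\pi_0\mu$. This function is non-increasing and does not depend on $v$. The ratio $G_{u,v}(y,\cdot)/G_{u,1}(y,\cdot)$ is non-increasing on $(u,1)$, so the mean is smallest when $v=1$. We therefore take $v=1$, in which case
\[
\pi_0(z)=\frac{\min\{1-u/y,\,(1-u/z)^+\}}{1-u}.
\]
This function is non-decreasing, so comparison with constant $m$ gives $\langle\pi_0\rangle\le1-u/y$. Both terms in the minimum are at most $1-u$, and hence
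\[
\pi_0(z)\ge\langle\pi_0\rangle\frac{(1-u/z)^+}{(1-u)^2}.
\]
We average this inequality against $G(u,z)m(z)$. By reweighting, we may replace $m$ with $z^{\beta-1}$ on the right-hand side. Put
\[
H_0(u)=\int_u^1z^{\beta-1}\ud z,\qquad H_1(u)=\int_u^1(z-u)(1-z)z^{\beta-2}\ud z.
\]
Since $\int_0^1G(u,z)z^{\beta-1}\ud z=uH_0(u)/(1+\beta)$, we obtain
\begin{equation}\label{eq:pair}
\frac{\langle\pi_0\pi_-\rangle}{\langle\pi_0\rangle\langle\pi_-\rangle}\ge\frac{(1+\beta)H_1(u)}{(1-u)^2H_0(u)}.
\end{equation}

Both $H_1$ and $(1-u)^2H_0$ vanish at $u=1$, together with their first derivatives. Using $H_0(u)\le(1-u)u^{\beta-1}$, we find
\begin{align*}
\big((1-u)^2H_0\big)''&=2H_0+4(1-u)u^{\beta-1}+(1-\beta)(1-u)^2u^{\beta-2}\\
&\le(1-u)u^{\beta-2}\big(6u+(1-\beta)(1-u)\big)\le6H_1''.
\end{align*}
Hence $(1-u)^2H_0\le6H_1$, and the ratio in \eqref{eq:pair} is at least $(1+\beta)/6$. This is at least $c$, because $(1+\beta)(2+\beta)-6\beta=(1-\beta)(2-\beta)\ge0$.
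\end{proof}

\begin{theorem}\label{thm:one}
For every target and all $0<a<x<b<\infty$,
\[
\cV_1\ge\frac{\beta}{\beta+2}\,\cV_0\ge\frac{\alpha}{\alpha+2}\,\cV_0 .
\]
For fixed $r$ and $\sigma$, the supremum of $\cV_0/\cV_1$ over $f,a,b,x$ equals $1+2/\alpha$. It is approached with the single target $f(s)=-(1-s^\gamma)^+$, where $s$ is the stock price.
\end{theorem}

\begin{proof}
(\emph{Lower bound for two thresholds}). Let $c=\beta/(\beta+2)$ and take any numbers $\theta_0,\theta_-,\theta_+$. On an auxiliary space, let $Z$ have the normalised law $\mu$, and given $Z$ let $\Theta=\theta_i$ with probability $\pi_i(Z)$. Summing over unordered pairs and using Lemma \ref{lem:overlap}, we get
\[
\E\Var(\Theta|Z)=\sum_{\{i,j\}}\langle\pi_i\pi_j\rangle(\theta_i-\theta_j)^2\ge c\Var\Theta .
\]
Hence $\Var\E[\Theta|Z]\le(1-c)\Var\Theta$, and so $\Cov(f(Z),\Theta)^2\le(1-c)\Var f(Z)\Var\Theta$. It follows that $\E(f(Z)-\Theta)^2\ge c\Var f(Z)$, that is,
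\begin{equation}\label{eq:three}
\sum_i\int(f-\theta_i)^2\pi_i\,\ud\mu\ge c\,\cV_0 .
\end{equation}

\smallskip
(\emph{Lower bound for any stopping time}). For $\theta\in\cA_1$ we have $T_1=G(y_1,\cdot)$. Thus \eqref{eq:occ} gives $\cJ(\theta)\ge\E^\Q\Psi(y_1)$, where
\[
\Psi(s)=\int_0^1(h_0-f)^2\big((s-z)^+-(y-z)^+\big)m\,\ud z+\min_h\int_0^1(h-f)^2G(s,z)m\,\ud z .
\]
The law of $y_1$ has mean $y$. It is therefore a mixture of laws with mean $y$ and at most two atoms \cite[Chapter 14]{Kal}. The integral of $\Psi$ against the point mass at $y$ is $\cV_0$. Its integral against a two-point law is the left-hand side of \eqref{eq:three} for suitable $\theta_i$. Hence $\cJ(\theta)\ge c\cV_0$.

\smallskip
(\emph{Sharpness}). We use the coordinate $\zeta=S^\gamma$ and take
\begin{equation}\label{eq:wide}
a^\gamma=\eps,\qquad x^\gamma=2\eps,\qquad b^\gamma=1/\eps,\qquad \eps\downarrow0.
\end{equation}
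The functions $\eps^{-1}G_{\eps,1/\eps}(2\eps,\zeta)$ and $\eps^{-1}G_{\eps,1}(2\eps,\zeta)$ are bounded by one. They converge to $1$ and to $(1-\zeta)^+$, respectively. Let $f=-(1-\zeta)^+$ and $B_i=\int_0^1(1-\zeta)^i\zeta^{\alpha-1}\ud\zeta$. The total mass of $\mu/\eps$ tends to infinity while the integral of $f$ stays bounded, so $\cV_0/\eps\to B_2$.

Hold $-B_2/B_1$ shares until $\zeta$ reaches $1$, and none afterwards. By \eqref{eq:occ}, this strategy has $\cJ/\eps\to B_2-B_2^2/B_1$. Since $B_2/B_1=2/(\alpha+2)$, we get $\limsup\cV_1/\cV_0\le\alpha/(\alpha+2)$.
\end{proof}

\begin{remark}
The baseline parameters of \cite{CDP} are $r=3\%$ and $\sigma=30\%$, for which $\alpha=2/7$. The supremum of the gain from one trade is then exactly $8$. On the interval $(90,110)$ used there, no target has a gain above $3.73$.
\end{remark}

\section{The gain from finitely many trades}\label{sec:many}

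With several trades two states of the strategy need not overlap, so a different argument is required. Fix $\theta\in\cA_n$ and put $\kappa_k(z)=T_k(z)/G(y,z)$. These random functions are Lipschitz on compact subsets of $(0,1)$, with deterministic constants, and $\sum_k\E^\Q\kappa_k=1$. The distribution function of the holding at level $z$ is
\[
F_z(h)=\sum_{k=0}^n\E^\Q\big[\kappa_k(z)1_{\{h_k\le h\}}\big].
\]
Since $\sum_k\E^\Q\kappa_k'=0$ a.e., we may define
\[
\lambda(z)=\sum_{k=0}^n\E^\Q(\kappa_k'(z))^+=\sum_{k=0}^n\E^\Q(\kappa_k'(z))^- .
\]
For each $h$ we then have $|\partial_zF_z(h)|\le\lambda(z)$ for a.e.\ $z$.

\begin{lemma}\label{lem:speed}
We have $\int_0^1z(1-z)\lambda(z)^2\,\ud z\le4n$.
\end{lemma}

\begin{proof}
The statement does not involve $m$ and is symmetric under $z\mapsto1-z$. So it suffices to bound the integral over $(y,1)$ by $2n$. On that interval the martingale property gives
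\[
\kappa_k(z)=\frac1y\begin{cases}
\E^\Q\big[(z-y_{k+1})^+/(1-z)\,\big|\,\cF_{\tau_k}\big],&z\le y_k,\\[2pt]
\E^\Q\big[(y_{k+1}-z)^+/(1-z)\,\big|\,\cF_{\tau_k}\big],&z\ge y_k .
\end{cases}
\]
Thus $\kappa_k$ is non-decreasing up to $y_k$ and non-increasing afterwards, and it vanishes if $y_k=1$. For $z<y_k$ its derivative is at most $(1-y_k)/(y(1-z)^2)$. Consequently
\begin{equation}\label{eq:slope}
z(1-z)(\kappa_k'(z))^+\le\frac{y_k}{y}\,1_{\{z<y_k<1\}} .
\end{equation}

Let $(\tilde y_j,\tilde\kappa_j)_j$ be an independent copy of $(y_j,\kappa_j)_j$. By symmetry,
\[
\lambda(z)^2\le2\sum_{k,j}\E^\Q\big[1_{\{y_k\le\tilde y_j\}}(\kappa_k'(z))^+(\tilde\kappa_j'(z))^+\big].
\]
On $\{y_k\le\tilde y_j\}$ the function $\tilde\kappa_j$ is non-decreasing on $(y,y_k)$. There \eqref{eq:slope} gives
\[
\int_y^1z(1-z)(\kappa_k')^+(\tilde\kappa_j')^+\ud z\le\frac{y_k}{y}\,1_{\{y<y_k<1\}}\,\tilde\kappa_j(y_k).
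\]
Summing over $j$ and averaging over the copy turns the last factor into $1$. The term $k=0$ vanishes, and $\E^\Q y_k=y$ for $k=1,\dots,n$. This gives the bound $2n$.
\end{proof}

The mean of $F_z$ can move quickly even when $F_z$ moves slowly, because it is sensitive to outlying holdings. We use instead the expected median of three independent samples from $F_z$. Put
\[
w(z)=\big(z(1-z)G(y,z)m(z)\big)^{1/2}.
\]

\begin{proposition}\label{prop:median}
For every $n\ge0$ and $\theta\in\cA_n$ there is a bounded, locally Lipschitz function $\ell$ on $(0,1)$ such that
\[
\|f-\ell\|_{L^2(\mu)}^2\le\tfrac65\,\cJ(\theta),\qquad
\Big(\int_0^1w\,|\ell'|\,\ud z\Big)^2\le48\,n\,\cJ(\theta).
\]
\end{proposition}

\begin{proof}
Define
\[
\ell(z)=\int_0^1F_z^{-1}(p)\,6p(1-p)\,\ud p,\qquad e(z)=\int_0^1\big(F_z^{-1}(p)-f(z)\big)^2\ud p .
\]
By \eqref{eq:occ}, $\cJ(\theta)=\int e\,\ud\mu$. The Cauchy--Schwarz inequality gives $(\ell-f)^2\le\frac65e$, which proves the first bound.

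If the holdings lie in $[-B,B]$, then $\ell(z)=B-\int_{-B}^B(3F_z^2-2F_z^3)(h)\,\ud h$. Hence $|\ell'|\le6\lambda\int F_z(1-F_z)\,\ud h$ a.e. The last integral is half of Gini's mean difference, and it satisfies the classical bound
\[
\int F_z(1-F_z)\,\ud h=\int_0^1(2p-1)\big(F_z^{-1}(p)-f(z)\big)\ud p\le\sqrt{e(z)/3}.
\]
So $|\ell'|\le\lambda\sqrt{12e}$. The second bound now follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:speed}.
\end{proof}

\begin{theorem}\label{thm:many}
For every $n\ge1$, every target and all $0<a<x<b<\infty$,
\[
\cV_n\ge\frac{\beta}{120\,n}\,\cV_0 .
\]
For fixed $r$ and $\sigma$, the supremum of $\cV_0/\cV_n$ over $f,a,b,x$ lies between $(n+6)/(8\alpha)$ and $120n/\alpha$.
\end{theorem}

\begin{proof}
(\emph{Lower bound}). The function $G(y,z)/(1-z)$ is non-decreasing in $z$, and $G(y,z)/z$ is non-increasing. Together with \eqref{eq:H}, this gives for $s\in(0,1)$
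\begin{align*}
\mu((0,s))&\le\frac{G(y,s)m(s)}{1-s}\int_0^s(z/s)^{\beta-1}\ud z=\frac{w(s)^2}{\beta(1-s)^2},\\
\mu((s,1))&\le\frac{G(y,s)m(s)}{s}\,(1-s)=\frac{w(s)^2}{s^2}.
\end{align*}
Therefore
\[
|1_{(s,1)}|_\mu^{-2}=\frac1{\mu((0,s))}+\frac1{\mu((s,1))}\ge\frac{\beta(1-s)^2+s^2}{w(s)^2}\ge\frac{\beta}{2w(s)^2}.
\]
Take $\theta\in\cA_n$ and let $\ell$ be as in Proposition \ref{prop:median}. We have
\[
\ell(z)-\ell(y)=\int_0^1\ell'(s)\big(1_{\{z>s\}}-1_{\{y>s\}}\big)\ud s,
\]
so Minkowski's inequality yields $|\ell|_\mu\le\sqrt{2/\beta}\int w|\ell'|$. Hence
\[
\sqrt{\cV_0}\le\|f-\ell\|_{L^2(\mu)}+|\ell|_\mu
\le\Big(\sqrt{6/5}+\sqrt{96n/\beta}\Big)\sqrt{\cJ(\theta)}
\le\sqrt{120\,n\,\cJ(\theta)/\beta}.
\]

\smallskip
(\emph{Example}). Take \eqref{eq:wide} and $f=-1_{\{\zeta<1\}}$. As in the proof of Theorem \ref{thm:one}, $\cV_0/\eps\to\int_0^1\zeta^{\alpha-1}\ud\zeta=1/\alpha$. We use a stop-loss rule (cf.\ \cite{CJ}) whose band widens as the trades run out.

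Let $j=\lfloor(n-1)/2\rfloor$ and $\delta_i=2/(i+3)$. Hold $-1$ share until $\zeta$ reaches $1$, and then close the position. For $i=j,j-1,\dots,1$ in turn, wait until $\zeta$ falls to $1-\delta_i$, hold $-1$ share until it returns to $1$, and close the position again. This takes at most $n$ trades.

Let $c_i$ be the remaining cost in \eqref{eq:occ} when $\zeta=1$ and $i$ round trips are left. Cost accrues only when the position is closed and $\zeta<1$. Under $\Q$, the probability of returning from $1-\delta_i$ to $1$ is at most $1-\delta_i$. Thus $c_0\le\int_0^1\zeta^\alpha\ud\zeta\le1$ and
\[
c_i\le\int_{1-\delta_i}^1(\zeta-1+\delta_i)\zeta^{\alpha-1}\ud\zeta+(1-\delta_i)c_{i-1}\le\delta_i^2+(1-\delta_i)c_{i-1},
\]
where we used $\zeta-1+\delta_i\le\delta_i\zeta$. By induction, $c_i\le4/(i+4)$. The level $1$ is reached with $\Q$-probability $\eps/(1-\eps)$, so
\[
\limsup_{\eps\downarrow0}\frac{\cV_n}{\cV_0}\le\frac{4\alpha}{j+4}\le\frac{8\alpha}{n+6}.\qedhere
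\]
\end{proof}

\begin{remark}\label{rem:free}
The lower bounds on $\cV_1$ and $\cV_n$ use only \eqref{eq:occ}, \eqref{eq:H} and the martingale property of $Y$. Suppose that $r=0$, that $\cF_0$ is trivial, and that $S$ is any continuous local martingale that leaves $(a,b)$ almost surely. Then $\cJ(\theta)=\E\int_0^{\tau_\cI}(\theta_t-f(S_t))^2\ud\langle S\rangle_t$ satisfies \eqref{eq:occ} with constant $m$. Hence $\cV_1\ge\cV_0/3$ and $\cV_n\ge\cV_0/(120n)$, whatever the dynamics of the volatility.
\end{remark}

\section{The perpetual American put}\label{sec:put}

As $d\to\infty$ we have $\alpha\to0$, so for general targets the gain has no bound that is uniform in the parameters. For the put it does. Throughout this section we assume \eqref{eq:put}, and the symbols $\lesssim$ and $\asymp$ hide absolute constants only.

\subsection{Decomposition into blocks}
We use the logarithmic coordinate $\xi=(1+d)\log(S/a)$. It ranges over $(0,L)$, where $L=(1+d)\log(b/a)$, and starts from $\xi_0=(1+d)\log(x/a)$. An affine change of the target multiplies all the $\cV_n$ by the same factor, so we may take $f=e^{-\xi}-e^{-L}$. Put
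\[
\nu=\frac{\gamma}{1+d}\in(1,\sqrt2],\qquad \eta=\frac{2-q_1}{1+d}\in(0,1),\qquad \omega=2-\eta-\nu .
\]
Then $z=(e^{\nu\xi}-1)/(e^{\nu L}-1)$, and $m(z)\ud z$ is proportional to $e^{\eta\xi}\ud\xi$. From $q_1q_2=-2d$ and $(q_1-1)(q_1+d)=d$ we obtain
\[
\omega=\frac{2d}{1+d}\cdot\frac{q_1-1}{q_1}\in(0,1),\qquad\omega\asymp\min\{1,d^2\}.
\]
Considering $d\le1$ and $d\ge1$ separately, we see that
\begin{equation}\label{eq:Lambda}
\Lambda':=1+\min\{\xi_0,1/\omega\}\ \asymp\ \Lambda:=1+\min\{\log(x/a),d^{-2}\}.
\end{equation}

Let $N=\lceil L\rceil$ and $\delta=L/N$. Then $\delta\le1$, and $\delta>1/2$ if $N\ge2$. For $1\le j\le N$, the \emph{block} $I_j\subset[0,1]$ is the set of $z$ with $\xi\in[(j-1)\delta,j\delta]$. We write $|I_j|$ for its length in $z$, and $I_j'$ for the part on which $\xi$ is in the middle third of that range. We will use three elementary facts.
\begin{itemize}
\item[(a)] On a block, or on two adjacent blocks, $m$ and $\ud z/\ud\xi$ vary by bounded factors. In particular, adjacent blocks have comparable lengths.
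\item[(b)] We have $z(1-z)\lesssim|I_j|$ on $I_j$, and $z(1-z)\asymp|I_j|$ on $I_j'$. For $N=1$ this follows from (a). For $N\ge2$ we have $\max I_j\asymp|I_j|\asymp e^{\nu(j\delta-L)}$, while $z\asymp e^{\nu(j\delta-L)}$ and $1-z\asymp1$ on $I_j'$.
\item[(c)] On $I_j'$ the density of $\mu$ is $\asymp\mu(I_j)/|I_j|$, and $w^2\asymp\mu(I_j)$. Indeed, $G(y,\cdot)$ is non-negative and concave, so on $I_j'$ it is comparable with its maximum over $I_j$. Now apply (a) and (b).
\end{itemize}
Set $M_j=\delta^2e^{-2j\delta}\mu(I_j)$. By (a) and (c),
\begin{equation}\label{eq:local}
\min_h\int_{I_j'}(f-h)^2\ud\mu\asymp M_j .
\end{equation}

\begin{lemma}\label{lem:blocks}
We have $\lfloor\Lambda'\rfloor\le N$. Moreover, $M_j\asymp M_1$ for $j\le\Lambda'$, and $M_j\lesssim M_1e^{-j/(2\Lambda')}$ for all $j\le N$.
\end{lemma}

\begin{proof}
The first claim follows from $\xi_0<L$. The others are trivial if $N=1$, so let $N\ge2$. Choose $z_j\in I_j'$. Treating the cases $y\le z_1$, $z_1<y<z_j$ and $z_j\le y$ in turn, the estimates in (b) give
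\[
G(y,z_j)/G(y,z_1)\asymp e^{\nu(j\delta\wedge\xi_0)}.
\]
By (c) it follows that $M_j\asymp M_1e^{-\phi(j\delta)}$, where
\[
\phi(\xi)=\omega(\xi\wedge\xi_0)+(2-\eta)(\xi-\xi_0)^+ .
\]
If $\xi\le\Lambda'$, then $\phi(\xi)\le\omega\Lambda'+2\le4$. For all $\xi\ge0$ we have
\[
\phi(\xi)\ge\max\{\omega\xi,(\xi-\xi_0)^+\}\ge\xi/\Lambda'-1.
\]
Since $1/2<\delta\le1$, the lemma follows.
\end{proof}

\subsection{Hedging within a block}

\begin{lemma}\label{lem:grid}
Let $I$ be a block or the union of two adjacent blocks. Let $g:[0,1]\to[-B,B]$ vanish outside $I$ and have Lipschitz constant at most $B/|I|$. For every $n\ge0$ there is a strategy in $\cA_n$ that holds no stock while $Y\notin I$ and whose cost for the target $g$ is $\lesssim B^2\mu(I)/(n+1)$.
\end{lemma}

\begin{proof}
Put $U(s)=\int_IG(s,z)m(z)\ud z$ and $m_I=\max_Im$. The function $U$ is concave, vanishes at $0$ and $1$, and satisfies $U(y)=\mu(I)$. By (a), (b) and the concavity of $G(s,\cdot)$,
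\begin{equation}\label{eq:U}
\max U\lesssim m_I|I|^2,\qquad\max_{z\in I}G(s,z)\lesssim\frac{U(s)}{m_I|I|}.
\end{equation}

Divide $I$ into $p$ equal cells. The \emph{$p$-rule}, started when $Y=s$, first sets the holding to $g(s)$. It resets the holding to $g(Y)$ whenever $Y$ reaches a grid point other than the point where the holding was last set. Its error is zero outside $I$ and at most $B/p$ inside, so its cost is at most $B^2U(s)/p^2$. Let $\tau_1,\tau_2,\dots$ be the reset times, equal to $\tau_\cI$ once $Y$ has left $(0,1)$.

By (a), a grid point $z\in(0,1)$ is at distance $\gtrsim|I|/p$ from the other grid points and from $\{0,1\}$. So each holding period that starts at $z$ has $T_k(z)\gtrsim|I|/p$. By \eqref{eq:occ}, the expected number of resets at $z$ is $\lesssim pG(s,z)/|I|$. Summing over the grid and using \eqref{eq:U}, we get
\[
\sum_{k\ge1}\E^\Q U(Y_{\tau_k})\le C_1p^2U(s)
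\]
for an absolute integer $C_1$. The terms of this sum are non-increasing, because $U(Y)$ is a supermartingale. Hence the term with $k=8C_1p^2$ is at most $U(s)/8$.

Now run the $p$-rules with $p=2^l,2^{l-1},\dots,2$ in succession, each for $8C_1p^2$ resets, and close the position at the last reset. This takes at most $11C_14^l$ trades. For $l=0$ we hold no stock and make no trade. Conditioning at the start of each stage, we bound the total cost by
\[
B^2U(y)\sum_{i=0}^l8^{-i}4^{-(l-i)}\le2B^24^{-l}\mu(I).
\]
Take the largest $l\ge1$ with $11C_14^l\le n$, or $l=0$ if there is none.
\end{proof}

\subsection{The gain for the put}

\begin{theorem}\label{thm:put}
There is an absolute constant $C$ such that, for the perpetual put \eqref{eq:put} with any $r,\sigma,K>0$, any $\hat a\le a<x<b<\infty$ and any $n\ge0$,
\[
\frac1C\,\frac{\Lambda}{\Lambda+n}\,\cV_0\le\cV_n\le C\,\frac{\Lambda}{\Lambda+n}\,\cV_0,
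\]
where $\Lambda$ is given by \eqref{eq:Lambda}.
\end{theorem}

\begin{proof}
It suffices to show that $\cV_n\asymp M_1\Lambda^2/(\Lambda+n)$ for all $n\ge0$.

\smallskip
(\emph{Lower bound}). Let $\theta\in\cA_n$, take $\ell$ from Proposition \ref{prop:median}, and put $j_0=\lfloor\Lambda'\rfloor$. For $j\le j_0$, apply \eqref{eq:local} with $h$ equal to a value of $\ell$ on $I_j'$. With (c) and Lemma \ref{lem:blocks} this gives
\[
\sqrt{M_1}\lesssim\Big(\int_{I_j'}(f-\ell)^2\ud\mu\Big)^{1/2}+\int_{I_j'}w|\ell'|\,\ud z .
\]
Summing over $j\le j_0$, we obtain $j_0\sqrt{M_1}\lesssim\sqrt{j_0\cJ(\theta)}+\sqrt{n\cJ(\theta)}$. Since $j_0\asymp\Lambda$, this is the required bound.

\smallskip
(\emph{Upper bound}). For $0\le j\le N$ let $g_j=(1-|\xi/\delta-j|)^+f$, so that $f=\sum_jg_j$. We have $|f|\le2\delta e^{-\xi}$ and $|\ud f/\ud\xi|=e^{-\xi}$. By (a), Lemma \ref{lem:grid} applies to $g_j$ with $B\asymp\delta e^{-j\delta}$ and $I=I_j\cup I_{j+1}$, where $I_0=I_{N+1}=\varnothing$. Put $t=e^{-1/(4\Lambda')}$. By Lemma \ref{lem:blocks}, $B^2\mu(I)\lesssim M_1t^{2j}$.

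Hedge $g_j$ with $n_j=\lfloor n(1-t)t^j\rfloor$ trades and add up the resulting strategies. The sum belongs to $\cA_n$. At almost every level of $Y$, at most two of the individual errors are non-zero. Therefore
\[
\cV_n\lesssim M_1\sum_{j\ge0}\frac{t^{2j}}{n_j+1}
\le M_1\min\Big\{\frac1{1-t},\frac1{n(1-t)^2}\Big\}
\lesssim\frac{M_1\Lambda^2}{\Lambda+n}.\qedhere
\]
\end{proof}

\begin{remark}
Take an at-the-money put with $a=\hat a$, $x=K$ and $d\le1$. Then $\Lambda=1+\log(1+\sigma^2/(2r))$. So, as $r\downarrow0$, dividing the static variance by a large fixed factor takes a number of trades of order $\log(1/r)$, uniformly in $b>K$.
\end{remark}

For the single trade of \cite{CDP} we can give explicit constants.

\begin{proposition}\label{prop:putone}
The supremum of $\cV_0/\cV_1$ for the perpetual put, over all parameters, is greater than $3.55$ and at most $36$.
\end{proposition}

\begin{proof}
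We may take $f=e^{-\xi}$. The reduction to two thresholds in the proof of Theorem \ref{thm:one} shows that
\[
\cV_1\ge\inf_{\theta_0,\theta_-,\theta_+}\int\min_i(f-\theta_i)^2\ud\mu .
\]
The image of $\mu$ under $f$ has, at the point $e^{-\xi}$, a density proportional to $G(y,z)e^{(\eta+1)\xi}$. This is log-concave in $\xi$, so the density is unimodal. The image is therefore a mixture of uniform laws on intervals that contain a fixed mode. On such an interval, of length $l$, the mean squared distance to the mode is at most $l^2/3$. The mean squared distance to any set of three points is at least $l^2/108$. Hence $\cV_0\le36\cV_1$.

For the other bound, hold the best constant amount until $\xi=2$ and nothing afterwards. Let $x\downarrow a$ and $b\to\infty$, and argue as in the sharpness part of Theorem \ref{thm:one}. With $k(\xi)=(e^{2\nu}-e^{\nu\xi})^+/(e^{2\nu}-1)$, the ratio $\cJ/\cV_0$ tends to
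\[
1-\frac{\big(\int_0^\infty k\,e^{(\eta-1)\xi}\ud\xi\big)^2}{\int_0^\infty k\,e^{\eta\xi}\ud\xi\,\int_0^\infty e^{(\eta-2)\xi}\ud\xi}.
\]
As $d\to\infty$ we have $\nu\to1$ and $\eta\to0$. The expression above then tends to $1-2(e^2-3)^2/(e^4-1)=0.2811\ldots<1/3.55$.
\end{proof}

\section{Comparison with Delta hedging}\label{sec:delta}

We keep the put \eqref{eq:put}, fix $r,\sigma,K,a,x$ and let $b$ vary. Let $\cD_n(b)$ be the infimum of $\cJ$ over the strategies in $\cA_n$ with $h_k=P'(S_{\tau_k})$ for all $k$. These are the Delta hedges with $n$ freely timed trades, and they include Strategies 2, 3 and 5 of \cite{CDP}. Put
\[
p=2-q_1,\qquad\rho=\frac{2(1+d)}{p}>2,\qquad s_n=1+\rho+\dots+\rho^n,\qquad s_{-1}=0 .
\]

\begin{theorem}\label{thm:delta}
We have $\cV_0\le K^2$ for all $b>x$. There are constants $c,C>0$, independent of $n\ge0$ and $b>x$, such that
\[
c\,(b/x)^{p/s_n}-C\le\cD_n(b)\le C\,(b/x)^{p/s_n}.
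\]
In particular, $\cD_{n(b)}(b)$ stays bounded as $b\to\infty$ if and only if $n(b)\ge\log\log b/\log\rho-O(1)$.
\end{theorem}

\begin{proof}
Write $\|\theta\|^2=\E\int_0^{\tau_\cI}e^{-2rt}\theta_t^2\sigma^2S_t^2\ud t$ and $V=(b/x)^{p/s_n}\ge1$. We have $\|P'(S)\|^2=\Var(e^{-r\tau_\cI}P(S_{\tau_\cI}))\le K^2$. Hence $\cV_0\le K^2$ and $\big|\sqrt{\cJ(\theta)}-\|\theta\|\big|\le K$, so it suffices to estimate $\|\theta\|^2$.

Let $\ud\Q'=e^{-2r\tau_\cI}(S_{\tau_\cI}/x)^{q_1}\ud\P$ and $R_k=(S_{\tau_k}/x)^p$. For a Delta hedge, $h_k^2=P'(x)^2R_k^{-\rho}$. Since $e^{-rt}S_t$ is a martingale,
\[
\|\theta\|^2=\sum_{k=0}^n\E\big[h_k^2\big(e^{-2r\tau_{k+1}}S_{\tau_{k+1}}^2-e^{-2r\tau_k}S_{\tau_k}^2\big)\big]
=x^2P'(x)^2\,\E^{\Q'}\Sigma,
\]
where $\Sigma=\sum_{k=0}^nR_k^{-\rho}(R_{k+1}-R_k)$.

\smallskip
(\emph{Lower bound}). The function $\chi(R)=R^{1-\rho}/(\rho-1)$ is convex and bounded on $[(a/x)^p,\infty)$. We have $\Sigma=\chi(1)-\chi(R_{n+1})+\sum_kE_k$, where
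\[
E_k=\chi(R_{k+1})-\chi(R_k)+R_k^{-\rho}(R_{k+1}-R_k)\ge\max\{0,\,R_{k+1}R_k^{-\rho}-C'\}
\]
and $C'$ does not depend on $n$ or $b$. On $\{S_{\tau_\cI}=b\}$ we have $R_0=1$ and $R_{n+1}=V^{s_n}$, so $R_{k+1}\ge VR_k^\rho$ for at least one $k$. Optional sampling applied to $e^{-2rt}S_t^{q_2}$ gives $\Q'(S_{\tau_\cI}=a)\le(a/x)^\gamma$. Therefore $\E^{\Q'}\Sigma\ge(1-(a/x)^\gamma)V-C''$, with $C''$ independent of $n$ and $b$.

\smallskip
(\emph{Upper bound}). Put $\bar R_k=2^kV^{s_{k-1}}$ for $0\le k\le n+1$, and note that $\bar R_{n+1}\ge(b/x)^p$. Make the $k$-th trade when $(S/x)^p$ first reaches $\bar R_k$, if this happens before $\tau_\cI$. The $k$-th term of $\Sigma$ is then at most $\bar R_{k+1}\bar R_k^{-\rho}\le2^{1-k}V$, so $\Sigma\le4V$.

The last assertion follows because $s_n$ is of order $\rho^n$.
\end{proof}

Grids of this form, with the same iterated logarithm, appear in the study of batched bandits \cite{PRCS}. For the baseline values of $r$ and $\sigma$ in \cite{CDP} we have $p=2/3$ and $\rho=5$. The variance of a Delta hedge then grows like $b^{2/3}$ with no trade, and like $b^{1/9}$ with one optimally timed trade. The best static hedge thus beats every Delta hedge with a given number of trades once $b$ is large enough, which extends the observation that closes the numerical study in \cite{CDP}.

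\end{document}
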